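# Optimal Complexity of Steepest Descent and of a Frequently Restarted Spectral Conjugate Descent Method on Quadratics with Suitable Strong Wolfe Steps

Claude

*Autonomous unpublished manuscript*

The spectral conjugate descent (SCD) method of Liu and Jiang returns to the gradient direction whenever its line search overshoots. With exact steps, steepest descent and the conjugate gradient method restarted every two iterations need order $\kappa$ iterations per digit in the worst case, where $\kappa$ is the condition number. We prove that any positive line search tolerance removes this barrier on strictly convex quadratics. For all strong Wolfe parameters $0<\delta<\sigma<1$ with $\delta<1/2$, we construct a deterministic rule for choosing strong Wolfe steps with which steepest descent reduces the gradient norm by a factor $\varepsilon$ in $O(\sqrt\kappa\,(1+\log(\kappa/\varepsilon)))$ iterations. The same bound holds for the SCD method with a restart at least every second iteration. The rules use $\varepsilon$, bounds on the spectrum, and three observed scalars per iteration. The constant is large, but it depends only on $\delta$ and $\sigma$.

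## 1. Introduction

Methods that store only one or two vectors are the usual choice for the large-scale problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

They take the form $x_{k+1}=x_k+\alpha_kd_k$. With $g_k=\nabla f(x_k)$, the step-size is commonly required to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.2}$$

The steepest descent (SD) method uses $d_k=-g_k$. Liu and Jiang [1] combined Fletcher's conjugate descent parameter [2] with a spectral scaling. Their SCD method uses $d_1=-g_1$ and

$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=1-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad
\beta_k=\begin{cases}-\dfrac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},&g_k^Td_{k-1}\le0,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{1.3}$$

They proved that $\liminf\|g_k\|=0$ under (1.2) and standard assumptions, and they reported iteration counts close to those of the Polak-Ribière-Polyak method. This is unexpected, because (1.3) discards the previous direction after every overshoot, however small. Can a method that restarts almost constantly, and whose steps are all nearly exact, be as fast as the conjugate gradient method?

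For exact steps and a fixed restart length the answer is no. Akaike [3] described the zigzag of the SD method on quadratics. Forsythe [4] studied the restarted conjugate gradient method, and Colbrook et al. [5] recently proved his conjecture on its limiting behavior for restart length two. In these cases the worst-case number of iterations per digit is proportional to $\kappa$.

If (1.2) is abandoned, gradient steps can attain the order $\sqrt\kappa$. Young [6] used the reciprocals of Chebyshev roots as step-sizes; see [7–9] for orderings and further developments. Those steps, like the steps of Barzilai and Borwein [10], need not be close to the minimizer along the search line.

Between these extremes the evidence has been mostly experimental. Raydan and Svaiter [11] observed large gains from randomly relaxed exact steps, and Dai and Yuan [12] designed efficient monotone gradient methods. Pronzato et al. [13] observed a gain from switching between restart lengths one and two. To our knowledge, no dimension-independent bound of order smaller than $\kappa$ has been published for gradient steps that all satisfy (1.2) with small $\sigma$.

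In this paper, we answer the question for quadratics whose Hessian has its spectrum in a known interval $[\mu,L]$, with $\kappa=L/\mu$. For any $0<\delta<\sigma<1$ with $\delta<1/2$, we give step-size rules that satisfy (1.2) at every iteration and reach $\|g_k\|\le\varepsilon\|g_1\|$ within

$$C(\delta,\sigma)\,\sqrt\kappa\,\Big(1+\log\frac\kappa\varepsilon\Big) \tag{1.4}$$

iterations, in every dimension and from every starting point. One rule is for the SD method. The other is for the unmodified SCD method and makes it restart at least every second iteration. The order in (1.4) is optimal when $\kappa\ge2$ and $\varepsilon\le1/\kappa$. The result concerns these particular rules and is false for arbitrary strong Wolfe steps.

The construction has two phases. Slightly overshooting steps first concentrate the gradient near two points of the spectrum, $0$ and some $c$. We then apply the factors of a Chebyshev polynomial in a variable that has a simple zero at $0$ and a double zero at $c$. The component near $c$ survives, and it places each line minimizer close to the step we wish to take. The use of Chebyshev roots comes from [6], and the analysis through spectral measures comes from [3]. The idea that short steps prepare a long exact step appears in [14].

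Section 2 gives the rules and their analysis, and Section 3 gives examples.

## 2. Complexity Analysis

We make the following assumption throughout.

*Assumption 2.1.* (i) $f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric with eigenvalues in $[\mu,L]$ and $\mu>0$.

(ii) $0<\delta<\sigma<1$, $\delta<1/2$, and $0<\varepsilon<1$.

We normalize $\|g_1\|=1$ and put

$$\tau=\min\{\sigma,1-2\delta\},\qquad \gamma=\frac\tau4,\qquad \rho_*=\frac{1+\gamma}{1-\gamma},\qquad \Lambda=1+\log\frac\kappa\varepsilon .$$

Note that $1<\rho_*<1+\tau$. The letter $C$ denotes constants that depend only on $\tau$.

The *factor* of a step is its ratio to the exact step, $\omega_k=-\alpha_kd_k^TAd_k/g_k^Td_k$. Since

$$g_{k+1}^Td_k=(1-\omega_k)g_k^Td_k,\qquad f(x_{k+1})-f(x_k)=(1-\omega_k/2)\,\alpha_kg_k^Td_k,$$

a step along a descent direction satisfies (1.2) if $|\omega_k-1|\le\tau$. We call such a step *admissible*. Admissible steps decrease $f$, so

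$$\|g_k\|^2\le\kappa\le e^{\Lambda},\qquad\text{and}\qquad \|g_k\|^2\ge e^{-2\Lambda}\ \text{ whenever }\|g_k\|>\varepsilon. \tag{2.1}$$

In the SCD method $\theta_{k+1}=\omega_k$, and $\omega_k>1$ makes $d_{k+1}$ a positive multiple of $-g_{k+1}$.

The *spectral measure* of a gradient $g$ gives each eigenvalue of $A$ the squared norm of the corresponding component of $g$. Its mass is $\|g\|^2$ and its mean is $m=g^TAg/\|g\|^2$. We write $\nu_k$ and $m_k$ for the measure and mean of $g_k$. A step along $-g$ multiplies $g$ by $I-A/z$ for some *root* $z>0$. It multiplies the measure by $(1-\lambda/z)^2$, and its factor is $m/z$. A *basic step* is a step along $-g$ with factor $1+\gamma$.

Consider a model measure on $\{0,1\}$, and let $\rho$ be the mass at $1$ divided by the mass at $0$. The step that changes this ratio to $\rho'$ has

$$z=\frac{\sqrt\rho}{\sqrt\rho+\sqrt{\rho'}}\in(0,1),\qquad \omega=1+\frac{\sqrt{\rho\rho'}-1}{1+\rho}. \tag{2.2}$$

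For a basic step, $\sqrt{\rho'}=\gamma\sqrt\rho+(1+\gamma)/\sqrt\rho$. In the variable $\log\rho$, this map fixes $\log\rho_*$ with derivative $2\gamma-1$. Hence, for $\rho$ near $\rho_*$,

$$|\log(\rho'/\rho_*)|\le(1-\gamma)\,|\log(\rho/\rho_*)|. \tag{2.3}$$

The following lemma shows that a bounded number of admissible steps can produce a polynomial with an arbitrarily small root.

**Lemma 2.2.** *For each of the methods SD and SCD there is a polynomial*

$$y(\lambda)=\lambda(1-\lambda)^2q(\lambda),\qquad q(0)=1,\quad q(1)>0,$$

*of degree $\ell$, depending only on $\tau$, such that the following holds for all sufficiently small $\zeta>0$. Let $\xi,\eta\in(0,\zeta]$, $G_0=[0,\xi\eta]$, and $G_1=\{\lambda:(\lambda-1)^2\le\xi\eta\}$. Suppose that the current direction is a positive multiple of $-g$, and that the measure $\nu$ of $g$ satisfies $\nu(G_0)>0$ and*

$$\Big|\log\frac{\nu(G_1)}{\rho_*\nu(G_0)}\Big|\le\zeta,\qquad \int_{(G_0\cup G_1)^c}(1+\lambda)^{2\ell+1}d\nu\le\xi\eta^4\,\nu(G_0). \tag{2.4}$$

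*Then there is a block of $\ell$ admissible steps that multiplies $g$ by $I-y(A)/\eta$. The block depends on $\nu$ only through its mean and variance. For the SCD method, $\ell=3$ and the last two steps overshoot.*

*Proof.* Here $o(1)$ refers to $\zeta\to0$ and is uniform in all data satisfying (2.4). We normalize $\nu(G_0)=1$. The roots $a_i$ of $q$ will be distinct points of $(0,1)$. Thus $1-y/\eta$ has $\ell$ real roots, namely $a_i+o(1)$ and

$$z_0=\eta(1+o(1)),\qquad z_\pm=1\pm\sqrt{\eta/q(1)}\,(1+o(1)).$$

Every integrand below is a polynomial of degree at most $2\ell+1$ with coefficients $O(\eta^{-2})$. So the complement of $G_0\cup G_1$ contributes $o(\eta^2)$, which is negligible. On $G_0$ we have $\lambda=o(\eta)$, and on $G_1$ we have $\lambda=1+o(\sqrt\eta)$.

*The SCD method.* Take $q=1$. The mean $m$ and variance $V$ of $\nu$ satisfy $m=(1+\gamma)/2+o(1)$ and $V=m(1-m)+o(\sqrt\eta)$. Define

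$$F(z)=m(z-z_0)(z_+-z)-z\big(V+(z-m)^2\big).$$

For $0\le b\le2$ we have $F(m+b\sqrt\eta)=m^2\sqrt\eta\,(1-b+o(1))$. Let $z$ be the smallest zero of $F$ in $(m,m+2\sqrt\eta)$, and take the first step with root $z$. Its factor $\omega=m/z$ is less than $1$ and tends to $1$.

Let $g'$ be the new gradient, and put $v=\|g'\|^2/\|g\|^2=(V+(z-m)^2)/z^2$. Then $v\to1/\rho_*$. By (1.3), the next direction is $d'=-\omega g'-vg$, and $g'^Td'=-\|g'\|^2$. Take the step-size $\alpha=z/(\omega z_0z_+)$. The two steps multiply $g$ by $R(A)$, where

$$R(\lambda)=1-\lambda/z-\alpha\lambda H(\lambda),\qquad H(\lambda)=\omega(1-\lambda/z)+v.$$

The quadratics $R$ and $(1-\lambda/z_0)(1-\lambda/z_+)$ have the same constant and leading coefficients. They agree at $z$ because $F(z)=0$, so they are equal.

It follows that $R=-\eta^{-1/2}(1+o(1))$ on $G_1$. Since $\alpha=(m/\eta)(1+o(1))$, we get $H=(\sqrt\eta/m)(1+o(1))$ there. On $G_0$ the function $H$ is bounded. Therefore $d'^TAd'=\int\lambda H^2d\nu=(\eta/m)(1+o(1))\|g\|^2$, and the second factor is

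$$\frac{\alpha\,d'^TAd'}{v\|g\|^2}=\rho_*+o(1)\in(1,1+\tau).$$

The method now restarts. The mass on $G_1$ is of order $1/\eta$ and the mass on $G_0$ is $1+o(1)$, so the mean is $1+o(\sqrt\eta)$. The third step, with root $z_-$, has factor $1+\sqrt\eta\,(1+o(1))>1$.

*The SD method.* By (2.2), the two model steps $\rho\mapsto1/\rho\mapsto\rho e^b$ have factors in $(1-\tau,1+\tau)$ whenever $|b|\le\tau$. So any ratio can be carried to any other by an even number of such steps. Put $\rho_1=1/\tau$. Choose one such group of steps from $\rho_*$ to $\rho_1$, and a second from $1/\rho_1$ to $\rho_*$. Let the $a_i$ be all their roots, and let $q=\prod(1-\lambda/a_i)$. Then $q(1)>0$ and $q(1)^2=(\rho_1/\rho_*)(\rho_*\rho_1)$, so $q(1)=\rho_1$.

Use the roots of $1-y/\eta$ in the following order: the first group, $z_+$, $z_0$, $z_-$, and the second group.

- The first group has the model factors in the limit, and it leaves the ratio $\rho_1+o(1)$.
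- The step $z_+$ has limiting factor $\rho_1/(1+\rho_1)>1-\tau$. It leaves the mean $(\rho_1\eta/q(1))(1+o(1))$.
- The step $z_0$ has limiting factor $\rho_1/q(1)=1$. It leaves a ratio of order $1/\eta$.
- The step $z_-$ has limiting factor $1$. It leaves the ratio $\rho_1/q(1)^2+o(1)=1/\rho_1+o(1)$.
- The second group therefore also has the model factors in the limit.

All limiting factors lie in $(1-\tau,1+\tau)$ and depend continuously on the $a_i$. A small fixed perturbation makes the $a_i$ distinct and preserves this property. □

Fix $\zeta\le1/10$ so that Lemma 2.2 holds and (2.3) holds for $|\log(\rho/\rho_*)|\le\zeta$. The proofs below fix, in this order, a small $\xi\le\zeta$, a constant $C_1$, and a large $M$. All three depend only on $\tau$, and the constants $C$ do not depend on $M$. For $c\in[\mu,L]$, put

$$s=\frac{\xi\zeta}{64},\qquad r_0=\lceil M\Lambda\rceil,\qquad N=\Big\lceil2r_0\sqrt{c/\mu}\Big\rceil,\qquad \eta_j=\zeta\sin^2\frac{(2j-1)\pi}{4N}\quad(1\le j\le N).$$

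A measure $\nu$ with mean $m$ is *ready at scale* $c$ if

$$\nu\big(\lambda/c\notin[0,4s]\cup[1-4s,1+4s]\big)\le(2L/c)^{-C_1N}, \tag{2.5}$$

$$|m/c-(1+\gamma)/2|\le4s, \tag{2.6}$$

$$\nu\big(|\lambda/c-1|\le\Lambda/N\big)\ge e^{-\sqrt M\Lambda}. \tag{2.7}$$

The rule does not know $\nu_k$, so it tests readiness on every measure that fits its observations. After $k-1$ basic steps we have $g_i=Q_i(A)g_1$ for $i\le k$, where $Q_i$ is a known polynomial of degree $i-1$. Call a finitely supported measure $\tilde\nu$ on $[\mu,L]$ *compatible* if $\tilde\nu_i=Q_i^2\tilde\nu$ has the same mass and mean as $\nu_i$ for all $i\le k$. Equivalently, $\tilde\nu$ and $\nu_1$ have the same moments up to order $2k-1$.

*Algorithm 2.3 (step-size rule for the SD or SCD method).*

*Step 1.* The data are $\mu$, $L$, $\varepsilon$, and $x_1$. Stop at the first iterate with $\|g_k\|\le\varepsilon$.

*Step 2.* If there is $c\in[\mu,L]$ such that $\tilde\nu_k$ is ready at scale $c$ for every compatible $\tilde\nu$, fix one such $c$, set $r=N$, and go to Step 4.

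*Step 3.* Take a basic step and return to Step 2.

*Step 4.* Let $m=m_k/c$. If $|\log(m/(\rho_*(1-m)))|>\zeta/2$, take a basic step. Otherwise, take the block of Lemma 2.2 for the matrix $A/c$ with $\eta=\eta_r$, and decrease $r$ by one. Repeat Step 4.

*Remark 2.4.* Apart from its parameters, the rule uses only $\|g_i\|$, $d_i^TAd_i$, and $\|Ad_i\|$ for $i\le k$. These require one product with $A$, or one trial gradient on the search line, per iteration. We count iterations and do not bound the scalar work in Step 2.

We first analyze Step 4. Write $\Pi_r(t)=\prod_{j=r+1}^N(1-t/\eta_j)$. Then $\Pi_0(t)=T_N(1-2t/\zeta)$, where $T_N$ is the Chebyshev polynomial.

**Lemma 2.5.** *For all real $t$, $|\Pi_r(t)|\le(2+4|t|/\zeta)^N$. If $r\ge2$, $\eta_r\le\zeta/16$, and $0<b\le1$, then*

$$|\Pi_r(t)|\le e^{-br/16}\qquad\text{for } b\eta_r\le t\le\zeta .$$

*Proof.* The first bound follows from $|\Pi_r(t)|\le T_N(1+2|t|/\zeta)$.

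Let $\varphi_j=(2j-1)\pi/(4N)$. Then $\varphi_{3r}\le4\varphi_r<\pi/2$, so $3r\le N$. Also $\sin^22\varphi\ge3\sin^2\varphi$ for $0\le\varphi\le\varphi_r$. Hence $3\eta_r\le\eta_j\le16\eta_r$ for $2r\le j\le3r$, and $\eta_j\le\eta_r/3$ for $j\le r/2$.

If $t\le2\eta_r$, all factors of $\Pi_r(t)$ have modulus at most $1$, and those with $2r\le j\le3r$ lie in $[0,1-b/16]$. If $t\ge2\eta_r$, then $|\Pi_0(t)|\le1$ gives

$$|\Pi_r(t)|\le\prod_{j\le r}(t/\eta_j-1)^{-1}\le5^{-\lfloor r/2\rfloor}.$$

Both cases give the claim. □

**Lemma 2.6.** *For suitable $\xi$ and $C_1$ and all sufficiently large $M$, once Algorithm 2.3 enters Step 4, all its steps are admissible and it stops within $(\ell+1)N$ further iterations.*

*Proof.* Replace $A$ by $A/c$ and each $\alpha_k$ by $c\alpha_k$. This changes no gradient, direction, or factor. Let $\nu$ be the measure on entry. It is ready, because $\nu_1$ is compatible.

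A *state* is the start of a pass through Step 4. At a state, the current measure is $\nu'=\Pi_r(y)^2K^2\nu$, where $K$ is the product of the multipliers $1-\lambda/z$ of the $J$ basic steps taken since entry. Define $G_0,G_1$ with $\eta=\eta_r$, and put

$$P_i=\nu'(G_i),\qquad \Delta=\Big|\log\frac{P_1}{\rho_*P_0}\Big|,\qquad Z=\Delta+\log P_0+\log\frac{P_1}{K(1)^2}.$$

There is $B\ge1$ such that $y/\lambda$ near $0$ and $y/(\lambda-1)^2$ near $1$ lie in $[1/B,B]$. Take $\xi\le1/B$ so small that these bounds hold on $G_0$, on $G_1$, and on $U=[0,4s]\cup[1-4s,1+4s]$. For $r\ge r_0$, the definitions give

$$\eta_r\ge\zeta\Big(\frac r{2N}\Big)^2\ge\frac{\zeta}{36\kappa},\qquad \eta_{r_0}<\frac\mu c. \tag{2.8}$$

*(a) The mass outside $G_0\cup G_1$.* Suppose that $r\ge r_0$, that $J\le M^{3/4}\Lambda$, and that the roots of $K$ lie in $[1/3,2/3]$. By Lemma 2.5 and $J\le N$, we can choose $C_1$ so that

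$$(1+\lambda)^{2\ell+1}\Pi_r(y)^2K^2\le(2L/c)^{(C_1-1)N}\qquad\text{on }[0,L/c].$$

By (2.5), the integral of this function over $U^c$ with respect to $\nu$ is at most $2^{-N}$.

The set $U\setminus(G_0\cup G_1)$ is empty unless $\eta_r\le\zeta/16$. On this set, $\xi\eta_r/B\le y\le\zeta$ and $|K|\le3^J$. Lemma 2.5, (2.1), and (2.8) now give, for large $M$,

$$\int_{(G_0\cup G_1)^c}(1+\lambda)^{2\ell+1}d\nu'\le2^{-N}+3^{2\ell+1+2J}e^{\Lambda-\xi r_0/(8B)}\le\tfrac1{10}\,\xi\eta_r^4e^{-2\Lambda}. \tag{2.9}$$

*(b) A lower bound for $P_1$.* Keep the suppositions of (a), and let $|\lambda-1|\le\Lambda/N$. For large $M$, (2.8) shows that $\lambda\in G_1$, that $y/\eta_j\le C\Lambda^2/j^2\le1/2$ for $j>r_0$, and that $\sum_{j>r_0}y/\eta_j\le C\Lambda/M$. Thus $\Pi_r(y)^2\ge e^{-\Lambda}$. Since $\Lambda/N\le1/(2M)$, we also have

$$K(\lambda)^2/K(1)^2\ge(1-3\Lambda/N)^{2J}\ge e^{-\Lambda}.$$

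Hence (2.7) yields

$$P_1/K(1)^2\ge e^{-(\sqrt M+2)\Lambda}. \tag{2.10}$$

*(c) Induction.* We claim that at every state reached before stopping, the roots of $K$ lie in $[1/3,2/3]$ and

$$r\ge r_0,\qquad J\le M^{3/4}\Lambda-1,\qquad \Delta\le\zeta,\qquad Z\le1+2\Lambda-\gamma\zeta J/8. \tag{2.11}$$

The constants in the $O(\cdot)$ terms below do not depend on $\xi$ or $M$. Whenever (2.9) holds at such a state, (2.1) gives

$$m=P_1/(P_0+P_1)+O(\sqrt\xi). \tag{2.12}$$

At the first state, (2.6) then gives $\Delta=O(\sqrt\xi)$. So (2.11) holds there for small $\xi$.

Assume (2.11) at some state. By (2.1) and (2.9), $P_0,P_1\ge e^{-2\Lambda}/4$, and so (2.4) holds. Moreover $r>r_0$, since otherwise $G_0$ would contain no eigenvalue by (2.8). By (2.12), the quantity tested in Step 4 equals $\Delta+O(\sqrt\xi)$.

Suppose that a block is taken. It is admissible by Lemma 2.2, and it multiplies the measure on $G_0\cup G_1$ by a function with values in $[1-O(\xi),1]$. The sets $G_i$ then shrink, and (2.9) for the new state bounds the mass they lose. So each $P_i$ is multiplied by a number in $[1-O(\xi),1]$. The new $\Delta$ is at most $\zeta/2+O(\sqrt\xi)\le\zeta$. The increase of $\Delta$ is at most the decrease of $\log P_0+\log P_1$, so $Z$ does not increase.

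Suppose instead that a basic step is taken, so that $\Delta\ge\zeta/2-O(\sqrt\xi)$. Its root $z=m/(1+\gamma)$ lies in $[1/3,2/3]$. It multiplies $P_0$ by $1-O(\xi)$ and $P_1$ by $(1-1/z)^2(1+O(\sqrt\xi))$. By (2.3) and (2.12), the new $\Delta$ is at most

$$(1-\gamma)\Delta+O(\sqrt\xi)\le\Delta-\gamma\zeta/4.$$

Thus $Z$ decreases by at least $\gamma\zeta/8$ for small $\xi$.

In both cases (a) and (b) apply to the new state. If the algorithm has not stopped, then $P_0\ge e^{-2\Lambda}/4$ and (2.10) give $Z\ge-(\sqrt M+6)\Lambda$. Together with the upper bound on $Z$, this gives $J\le C\sqrt M\Lambda\le M^{3/4}\Lambda-1$ for large $M$. This proves (2.11).

Since $r>r_0$ at every state, the algorithm takes at most $N$ blocks and at most $N$ basic steps. □

It remains to bound the first phase. Consider the infinite sequence of basic steps from $x_1$, with roots $z_k=m_k/(1+\gamma)$. No gradient vanishes, because $g_{k+1}^Tg_k=-\gamma\|g_k\|^2$. Put

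$$v_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad c_k=2z_k\sqrt{\frac{v_k+\gamma}{1+\gamma}} .$$

The monotonicity in the next lemma is an overrelaxed version of Akaike's increasing variance [3]. Related quantities for relaxed steps are studied in [15].

**Lemma 2.7.** *The sequence $c_k$ is nondecreasing and lies in $[\sqrt\gamma\mu,2L]$. There is $\vartheta>0$, depending only on $\gamma$ and $s$, with the following property. If $W\ge\Lambda/\vartheta$ is an integer, $\|g_{j+W}\|>\varepsilon$, and $c_{j+3W+1}\le(1+\vartheta)c_j$, then*

$$|2z_k/c_j-1|\le s/4\qquad\text{for } j+W\le k\le j+3W .$$

*Proof.* Let $V_k$ be the variance of $\nu_k$. Then $v_k=\gamma^2+V_k/z_k^2$, so

$$(1+\gamma)c_k^2/4=V_k+\gamma m_k^2/(1+\gamma).$$

This gives the range of $c_k$.

Write $v=v_k$, $v'=v_{k+1}$, and $u=z_k/z_{k+1}$. From $Ag_k=z_k(g_k-g_{k+1})$ we get

$$g_{k+2}^Tg_k=\big(u(v+\gamma)-\gamma\big)\|g_k\|^2. \tag{2.13}$$

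The vectors $g_k+(\gamma/v)g_{k+1}$ and $g_{k+2}+\gamma g_{k+1}$ are orthogonal to $g_{k+1}$. The Cauchy-Schwarz inequality, applied first to these vectors and then in $R^2$, gives

$$u(v+\gamma)\le\gamma+\gamma^2+\sqrt{(v-\gamma^2)(v'-\gamma^2)}\le\sqrt{(v+\gamma)(v'+\gamma)}. \tag{2.14}$$

The ratio of the last member to the first is $c_{k+1}/c_k$, which proves monotonicity. The second inequality is an equality only if $v=v'$. Expanding $(g_k+ug_{k+1})^TA(g_k+ug_{k+1})\ge0$ also gives

$$u\big((1-\gamma)v+2\gamma\big)\le1+\gamma. \tag{2.15}$$

Now let $j\le k\le j+3W$, and let $o(1)$ refer to $\vartheta\to0$, uniformly in all other data. By (2.15), $u(v+\gamma)\le5/3$. Hence $(v+\gamma)(v'+\gamma)\le4$ for small $\vartheta$, and $v,v'\in[\gamma^2,4/\gamma]$. Near equality in (2.14) and compactness give $v'=v+o(1)$ and $u=1+o(1)$. Then (2.15) gives $v\le1+o(1)$, so $2z_k\ge(1-o(1))c_j$.

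By (2.13),

$$\int\big((1-\lambda/z_k)(1-u\lambda/z_k)-v\big)^2d\nu_k=\|g_{k+2}-vg_k\|^2=o(1)\|g_k\|^2 .$$

Thus, under the normalized measure $\nu_k$, the variable $\lambda/z_k$ is within $o(1)$ of $1\pm\sqrt v$, outside a set of mass and first moment $o(1)$. Its mean is $1+\gamma$. So the lower cluster has weight $(1-\gamma/\sqrt v)/2+o(1)$.

By (2.1), some $i\in[j,j+W)$ has $v_i\ge e^{-3\vartheta}$. Suppose that there is a first $k\in(i,j+3W]$ with $\sqrt{v_k}<1-s/8$. Then $\sqrt{v_k}=1-s/8+o(1)$. Put

$$I_1=[0,sc_j/32],\qquad I_2=(sc_j/32,c_j/4].$$

At index $i$, the interval $I_1$ has weight at least $1/3$ and $I_2$ has weight $o(1)$. At index $k$ these roles are reversed. However, every intervening multiplier $(1-\lambda/z)^2$ is decreasing on $I_1\cup I_2$, so the mass of $I_2$ divided by that of $I_1$ cannot increase. This is a contradiction for small $\vartheta$.

Hence $1-s/8\le\sqrt{v_k}\le1+o(1)$ for $i\le k\le j+3W$, and the definition of $c_k$ gives the claim. □

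**Lemma 2.8.** *For all sufficiently large $M$, Algorithm 2.3 stops or enters Step 4 within $CM^2\sqrt\kappa\,\Lambda$ iterations.*

*Proof.* Put $W_j=\lceil M^2\Lambda\sqrt\kappa\,(c_j/L)^{1/4}\rceil$. Then $W_j\ge\gamma^{1/8}M^2\Lambda\ge\Lambda/\vartheta$. Start with $j=1$, and replace $j$ by $j+3W_j+1$ as long as this increases $c_j$ by a factor greater than $1+\vartheta$. Since $c_j\le2L$, the process ends. Summing a geometric series shows that the final $j$ and $W=W_j$ satisfy $j+3W\le CM^2\sqrt\kappa\,\Lambda$.

Let $k=j+2W$. We may assume that the algorithm reaches Step 2 at iteration $k$. We show that the test succeeds there.

*(a) Concentration.* Write $t=\lambda/c_j$. By Lemma 2.7, step $i$ of the infinite sequence has multiplier $1-2t/(1+e_i)$ with $|e_i|\le s/4$, for $j+W\le i\le j+3W$. Its modulus is at most $1-s$ on $[s,1-s]$ and at least $1+s$ for $t\ge1+s$. By (2.1), every compatible measure therefore satisfies

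$$\tilde\nu_i(s\le t\le1-s)\le e^{\Lambda-sW}\qquad(k-W/2\le i\le k). \tag{2.16}$$

For the true measure we may also use (2.1) at index $k+W$, which gives

$$\nu_k(t\ge1+s)\le e^{\Lambda-sW}. \tag{2.17}$$

The mean of $t$ under $\nu_k$ is $(1+\gamma)(1+e_k)/2$, and $t\le\kappa/\sqrt\gamma$ on the spectrum. Hence, for large $M$,

$$\nu_k(|t-1|\le s)\ge e^{-2\Lambda}/4. \tag{2.18}$$

*(b) Compatible measures are close.* Let $D=\lfloor sW/2\rfloor$ and $x=1/(1-2t)$. The last $D$ steps before iteration $k$ multiply the measure by $b(1-2t)^{2D}E(x)$, where

$$b=\prod(1+e_i)^{-2},\qquad E(x)=\prod(1+e_ix)^2 .$$

Let $E_D$ be the part of $E$ of degree at most $D$. For $|x|\le2$ we have $|E-E_D|\le4^D(s/2)^D\le2^{-D}E$.

Let $\phi$ be a polynomial of degree at most $D$ with $|\phi|\le1$ on $[-2,2]$. Then

$$S=b(1-2t)^{2D}E_D(x)\phi(x)$$

is a polynomial in $\lambda$ of degree at most $2D$. So $\int S\,d\tilde\nu_{k-D}$ is the same for all compatible $\tilde\nu$.

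For $|x|>2$, the extremal property of Chebyshev polynomials [16] gives $|\phi(x)|\le T_D(|x|/2)\le|x|^D$. Also $|E_D(x)|\le(1+s/4)^{2D}|x|^D$ there. Thus $|S|\le2^D$ for $1/4<t<3/4$, and (2.16) yields

$$\Big|\int S\,d\tilde\nu_{k-D}-\int_{|x|\le2}\phi\,d\tilde\nu_k\Big|\le2^{-D}e^\Lambda+2^De^{\Lambda-sW}\le2^{1-D}e^\Lambda. \tag{2.19}$$

For $x_0\in[-3/2,0]$ and $0<w\le1/2$, choose

$$\phi(x)=\left(\frac{T_p\big(1+(w^2-(x-x_0)^2)/8\big)}{T_p(1+w^2/8)}\right)^2,\qquad p=\lfloor D/4\rfloor .$$

Then $0\le\phi\le1=\phi(x_0)$ on $[-2,2]$. Since $T_p(1+w^2/8)\ge\frac12(1+w/2)^p$, we have $\phi\le Ce^{-Dw/6}$ on this interval when $|x-x_0|\ge w$. Markov's inequality [16] gives $|\phi'|\le D^2/2$ on $[-2,2]$, so $\phi\ge1/2$ for $|x-x_0|\le D^{-2}$. By (2.19), any two compatible measures $\tilde\nu,\hat\nu$ satisfy

$$\tilde\nu_k(|x-x_0|\le D^{-2})\le2\,\hat\nu_k(|x-x_0|\le w)+Ce^{\Lambda-Dw/6}. \tag{2.20}$$

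*(c) Readiness.* By (2.18) and the pigeonhole principle, there is an eigenvalue $c$ with $|c/c_j-1|\le s$ whose coordinate $x_c$ satisfies

$$\nu_k(|x-x_c|\le D^{-2})\ge e^{-2\Lambda}/(4D^2). \tag{2.21}$$

For the corresponding $N$, the definitions give

$$C^{-1}MN\log(2L/c)\le D\le CM^2e^{2\Lambda}. \tag{2.22}$$

Let $\tilde\nu$ be compatible. Condition (2.6) holds because $\tilde\nu_k$ has mean $(1+\gamma)(1+e_k)c_j/2$.

The region $t\ge1+2s$ corresponds to $-1/(1+4s)\le x<0$. Any $t>0$ whose coordinate is within $s$ of this interval satisfies $t\ge1+s$. Cover the interval by $D^2$ intervals of radius $D^{-2}$ centered in it. Apply (2.20) to each with $\hat\nu=\nu_1$ and $w=s$, and use (2.16) and (2.17). For large $M$ this gives

$$\tilde\nu_k\big(t\notin[0,s]\cup[1-s,1+2s]\big)\le CD^2e^{\Lambda-sD/6}\le e^{-sD/12}.$$

By (2.22) and $|c/c_j-1|\le s$, this implies (2.5) for large $M$.

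Finally, apply (2.20) with the true measure on the left, $x_0=x_c$, and $w=\Lambda/N$. Near $x=-1$ we have $dt/dx=1/(2x^2)$, so $|x-x_c|\le\Lambda/N$ implies $|\lambda/c-1|\le\Lambda/N$. Then (2.21) and (2.22) give

$$2\,\tilde\nu_k(|\lambda/c-1|\le\Lambda/N)\ge\frac{e^{-2\Lambda}}{4D^2}-Ce^{\Lambda-D\Lambda/(6N)}\ge2e^{-\sqrt M\Lambda}$$

for large $M$. This is (2.7). □

We can now state the main result.

**Theorem 2.9.** *Suppose that Assumption 2.1 holds. Let the iterates be generated by the SD method or by the SCD method (1.3), with step-sizes chosen by Algorithm 2.3. Then every step satisfies the strong Wolfe conditions (1.2), and $\|g_k\|\le\varepsilon\|g_1\|$ for some*

$$k\le C(\delta,\sigma)\,\sqrt\kappa\,\Big(1+\log\frac\kappa\varepsilon\Big),$$

*where $C(\delta,\sigma)$ depends only on $\delta$ and $\sigma$. For the SCD method, at least one of any two consecutive parameters $\beta_k$ is zero.*

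*Proof.* Fix $M$, depending only on $\tau$, so that Lemmas 2.6 and 2.8 hold. All steps are admissible. Their number is at most $CM^2\sqrt\kappa\,\Lambda+(\ell+1)N$, and $N\le6M\sqrt\kappa\,\Lambda$. In the SCD method, only the first step of a block fails to overshoot, and the two steps after it do overshoot. □

## 3. Examples

We report no computer experiments. The first example shows the mechanism, and the other two show the limits of Theorem 2.9.

*Example 3.1.* Take $\delta=0.01$ and $\sigma=0.1$, the values used in [1], so that $\gamma=0.025$. Consider the model measure with masses $0.4875$ at $0$ and $0.5125$ at $1$. For $\eta\approx1/10103$, the polynomial $1-\lambda(1-\lambda)^2/\eta$ has the roots

$$z_0=\frac1{10101},\qquad z_-=\frac{10000}{10101},\qquad z_+=\frac{10201}{10101}.$$

The SCD block of Lemma 2.2 has factors approximately $0.982$, $1.011$, and $1.010$, and it returns the model measure unchanged. It multiplies an infinitesimal component at a very small eigenvalue $\lambda$ by about $1-10103\lambda$. Three basic steps multiply the same component by about $1-6\lambda$.

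*Example 3.2.* Let $A=\operatorname{diag}(\mu,L)$ and $2/(\kappa+1)<\omega<2\kappa/(\kappa+1)$. Choose $g_1$ with mean $\omega(\mu+L)/2$. Every gradient step with factor $\omega$ has root $(\mu+L)/2$ and preserves the mean, so

$$\|g_{k+1}\|=\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|g_1\|.$$

For $\omega>1$ this is also a trajectory of the SCD method. Thus (1.4) cannot hold for every strong Wolfe line search, and no constant factor gives it for the SD method.

*Example 3.3.* For any step-sizes, both methods give $g_{k+1}=Q(A)g_1$ with $\deg Q\le k$ and $Q(0)=1$. It is classical [17] that for each $k$ and $\kappa>1$ there are $A$ and $g_1$ for which every such $Q$ satisfies

$$\|Q(A)g_1\|\ge\|g_1\|\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

So order $\sqrt\kappa\log(1/\varepsilon)$ iterations are necessary for $\kappa\ge2$. When also $\varepsilon\le1/\kappa$, Theorem 2.9 is optimal up to its constant.

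That constant is very large, and Algorithm 2.3 is not proposed as a replacement for the linear conjugate gradient method. We have not treated nonquadratic functions, random line search errors, or the SCD method with an overshoot at every step.

## References

[1] J. Liu and Y. Jiang, "Global convergence of a spectral conjugate gradient method for unconstrained optimization," *Abstract and Applied Analysis*, vol. 2012, Article ID 758287, 2012.

[2] R. Fletcher, *Practical Methods of Optimization*, John Wiley & Sons, 1987.

[3] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

[4] G. E. Forsythe, "On the asymptotic directions of the s-dimensional optimum gradient method," *Numerische Mathematik*, vol. 11, pp. 57–76, 1968.

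[5] M. J. Colbrook, G. Stepaniants, and A. Townsend, "A proof of the Forsythe conjecture for the two-step restarted conjugate gradient method," arXiv:2608.02852, 2026.

[6] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *Journal of Mathematics and Physics*, vol. 32, pp. 243–255, 1953.

[7] V. I. Lebedev and S. A. Finogenov, "Ordering of the iterative parameters in the cyclical Chebyshev iterative method," *USSR Computational Mathematics and Mathematical Physics*, vol. 11, pp. 155–170, 1971.

[8] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," in *Proceedings of the 38th International Conference on Machine Learning*, 2021.

[9] C. C. Gonzaga, "On the worst case performance of the steepest descent algorithm for quadratic functions," *Mathematical Programming*, vol. 160, pp. 307–320, 2016.

[10] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis*, vol. 8, pp. 141–148, 1988.

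[11] M. Raydan and B. F. Svaiter, "Relaxed steepest descent and Cauchy-Barzilai-Borwein method," *Computational Optimization and Applications*, vol. 21, pp. 155–167, 2002.

[12] Y.-H. Dai and Y. Yuan, "Analysis of monotone gradient methods," *Journal of Industrial and Management Optimization*, vol. 1, pp. 181–192, 2005.

[13] L. Pronzato, H. P. Wynn, and A. Zhigljavsky, "A dynamical-system analysis of the optimum s-gradient algorithm," in *Optimal Design and Related Areas in Optimization and Statistics*, Springer, 2009.

[14] C. C. Gonzaga and R. M. Schneider, "On the steepest descent algorithm for quadratic functions," *Computational Optimization and Applications*, vol. 63, pp. 523–542, 2016.

[15] L. Pronzato, H. P. Wynn, and A. Zhigljavsky, *Dynamical Search*, Chapman & Hall/CRC, 2000.

[16] T. J. Rivlin, *Chebyshev Polynomials*, John Wiley & Sons, 2nd edition, 1990.

[17] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.
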